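# Diffusion Transformers for Imputation: Minimax Rates for Every Missing Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye and Chen (2025) study diffusion transformers that impute missing frames of a $d$-dimensional Gaussian process of length $H$. For $n$ training sequences, they state a total variation bound $\tilde O(\sqrt{Hd^2\kappa^5(\Sigma_{\rm cond})\kappa^2(\Sigma_{\rm obs})/n})$, where the two condition numbers depend on the missing pattern. We improve this bound and determine the optimal rate. With the same loss and sampler, a sparse transformer attains $\sqrt{(H+d^2)/n}$ up to one logarithmic factor, and the conditioning enters only through that logarithm. A weight-tied transformer, trained once, attains $\sqrt{(H+kd^2/H)/n}$ for every pattern of $k$ missing frames, with no logarithm and no condition number. We prove a matching lower bound for each pattern. We also obtain confidence regions whose average coverage error involves no distribution shift coefficient.

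## 1 Introduction

Time series in medicine, finance and sensing are often recorded with gaps. Conditional diffusion models fill the gaps by sampling from a learned distribution of the missing values (Tashiro et al., 2021), and so provide both estimates and measures of uncertainty. Diffusion Transformers (DiT; Peebles and Xie, 2023) are a natural architecture for this task, since attention can relate distant frames.

Ye and Chen (2025) analyze DiT imputation for stationary Gaussian processes with separable covariance. Their Theorem 2 bounds the expected total variation error by

$$\tilde O\Big(\sqrt{Hd^2\,\kappa^5(\Sigma_{\rm cond})\,\kappa^2(\Sigma_{\rm obs})/n}\Big).\tag{1}$$

Here $\Sigma_{\rm obs}$ is the covariance of the observed frames and $\Sigma_{\rm cond}$ is the conditional covariance of the missing ones. In their example with consecutive missing frames, $\kappa^5(\Sigma_{\rm cond})$ exceeds $10^{13}$. This raises two questions.

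> *Must a diffusion transformer pay for ill conditioning with more data?*
>
> *Which features of a missing pattern determine the best possible error?*

We show that ill conditioning can be paid for with logarithmic depth, and that the minimax error depends on the pattern only through its size. Our contributions are as follows.

• **Statistical Efficiency.** Theorem 2 replaces (1) by $\sqrt{(H+d^2)/n}\,\log(nHdK)$, where $K$ bounds the norms of the covariance and its inverse. It holds for every masking strategy. It rests on a score approximation with six attention heads and logarithmic depth (Theorem 1).

• **Minimax Optimality.** Define

$$r_n(k)=\min\Big\{1,\sqrt{(H+kd^2/H)/n}\Big\}.$$

One weight-tied DiT has error $O(r_n(k))$ on every pattern of $k$ missing frames (Theorem 3). For each such pattern, every imputation method has worst-case error at least a constant times $r_n(k)$ (Theorem 4).

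• **Uncertainty Quantification.** Confidence regions built from the weight-tied DiT have average coverage error of the same order, under any missing-at-random mechanism (Corollary 1).

**Notations.** For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ is the trace inner product. Set $[H]=\{1,\dots,H\}$. All constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ are absolute.

## 2 Related Work

The closest work is Ye and Chen (2025), whose model, loss and sampler we adopt. They build on Fu et al. (2024), who treat unconditional generation of Gaussian processes. Both papers unroll gradient descent, so their depth is polynomial in a condition number. Kong et al. (2026) obtain nonparametric guarantees for conditional diffusion in a different model, with Tucker structure and a fixed mask. Our construction combines the Toeplitz inversion formula of Gohberg and Semencul (1972) with the doubling iteration of Smith (1968). The use of linear attention to run fast matrix iterations appears in Giannou et al. (2024).

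Oracle inequalities for denoising score matching usually control the squared score error through a bound on the loss (Oko et al., 2023; Stéphanovitch et al., 2025). That bound grows with the dimension. We instead apply the exponential moment argument of Barron and Cover (1991) and Zhang (2006) to path measures. The connection between score matching and likelihood that we use is known; see Song et al. (2021) and Chewi et al. (2025).

Franks et al. (2021) prove bounds free of condition numbers for the maximum likelihood estimator of an unrestricted Kronecker covariance. Their proof uses geodesic convexity, which the Toeplitz constraint does not preserve. We follow them in estimating the two factors in relative error and in controlling their interaction by a trace argument of Pisier (2014). The Gohberg–Semencul parameterization was used for likelihood estimation by Böck et al. (2023). To our knowledge, the minimax imputation rate in this model was not previously determined.

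## 3 Conditional Diffusion Models for Gaussian Process Imputation

### 3.1 Data and Missing Patterns

A sequence is a matrix $X\in\mathbb R^{d\times H}$, $H\ge2$, whose columns are the frames. As in the proofs of Ye and Chen (Appendices A and B), the mean is known and has been subtracted.

**Assumption 1.** We have $\mathrm{vec}(X)\sim\mathcal N(0,\Sigma)$ with $\Sigma=\Gamma\otimes\Lambda$. The factors are positive definite and $\Gamma$ is Toeplitz. For a given $K\ge2$, $K^{-1}I\preceq\Sigma\preceq KI$.

Let $\Theta_K$ be the set of these covariances. The model of Ye and Chen is $\bigcup_K\Theta_K$. Unless stated otherwise, we scale the factors so that $\lambda_{\max}(\Gamma)\lambda_{\min}(\Gamma)=1$. Both factors then have spectra in $[1/K,K]$.

A *mask* is a nonempty set $S\subseteq[H]$ of missing frames, and $O=[H]\setminus S$. A *mechanism* $\pi(S\mid X)$ draws the mask at random. It is missing at random (MAR) if $\pi(S\mid X)$ depends on $X$ only through $X_O$. It is missing completely at random (MCAR) if it does not depend on $X$. A fixed mask is an MCAR mechanism.

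Put $\Omega=\Gamma^{-1}$. Under MAR, the law of $X_S$ given $(S,X_O)$ is

$$P_\Sigma(\cdot\mid X_O)=\mathcal N\big(\mu,\ \Omega_{SS}^{-1}\otimes\Lambda\big),\qquad \mu=-X_O\Omega_{OS}\Omega_{SS}^{-1}.\tag{2}$$

An imputer $\hat P$ is trained on $n$ independent complete sequences. Its error is

$$\mathrm{Err}_\pi(\hat P)=\mathbb E\,\mathrm{TV}\big(P_\Sigma(\cdot\mid X_O),\hat P(\cdot\mid S,X_O)\big),$$

where the expectation covers the training data and an independent test pair $(X,S)$. This is the quantity bounded in (1).

### 3.2 Training and Sampling

Let $\alpha_t=e^{-t/2}$, $\sigma_t^2=1-e^{-t}$ and $\rho_t=e^t-1$. The forward Ornstein–Uhlenbeck process starts at $X_S$. At time $t$ it has the law of $V_t=\alpha_tX_S+\sigma_tZ$, with $Z$ standard Gaussian. Write $s_\Sigma(V,X_O,S,t)$ for the score of $V_t$ given $(S,X_O)$.

Each training sequence $X_i$ receives a mask $S_i$. The estimator $\hat s$ minimizes $\sum_i\ell(X_i,S_i;s)$ over a class of networks, where

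$$\ell(X,S;s)=\frac12\int_{t_0}^T\mathbb E_Z\big\|s(V_t,X_O,S,t)+Z/\sigma_t\big\|_F^2\,dt.\tag{3}$$

The imputer $\hat P$ is the law at time $T-t_0$ of

$$d\hat V_\tau=\big[\hat V_\tau/2+\hat s(\hat V_\tau,X_O,S,T-\tau)\big]d\tau+dB_\tau,\qquad \hat V_0\sim\mathcal N(0,I),\tag{4}$$

where $B_\tau$ is a Brownian motion.

We use the transformer blocks of Ye and Chen. A block acts on a state $\mathcal Y\in\mathbb R^{D\times H}$ by

$$\mathcal Y\mapsto\mathcal Y+\sum_{j=1}^M\mathsf V_j\mathcal Y\,\mathrm{ReLU}\big((\mathsf Q_j\mathcal Y)^\top\mathsf K_j\mathcal Y\big),$$

followed by a residual two-layer ReLU network on each column. All weight matrices are $D\times D$.

The encoder and decoder are fixed and do not depend on $\Sigma$. Let $\Pi$ be the diagonal projection onto $S$. Let $Y\in\mathbb R^{d\times H}$ have columns $Y_S=\alpha_t^{-2}V$ and $Y_O=\alpha_t^{-1}X_O$. The encoder stacks seven *registers*:

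- the rescaled input $Y$;
- the one-hot positions $I_H$, and their masked copies $\Pi$ and $\rho_t\Pi$;
- three registers $G\in\mathbb R^{d\times H}$ and $F,W\in\mathbb R^{H\times H}$, initially zero.

Thus $D=2d+5H$. The decoder returns $G_S$, projected onto the Frobenius ball of radius $R$.

Let $\mathcal T(L,M,\nu,b,R)$ consist of all such networks with $L$ blocks, $M$ heads and at most $\nu$ nonzero weights, each in $2^{-b}\mathbb Z\cap[-2^b,2^b]$. The positions of the nonzero weights are unrestricted. Listing positions and values gives

$$\log|\mathcal T|\le\nu\log\big(7LMD^2\,2^{2b+2}\big).\tag{5}$$

## 4 Conditional Score Approximation via Doubling

Two identities remove the need for nested matrix inversion. First, by (2), the score $G_S=s_\Sigma$ satisfies

$$\alpha_t^2\Lambda G_S\Omega_{SS}^{-1}+\sigma_t^2G_S=-(V-\alpha_t\mu).$$

Multiply on the right by $\Omega_{SS}/\alpha_t^2$ and pad $G_S$ with zero columns. This gives the Sylvester equation

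$$\Lambda G+G\,(\rho_t\Pi\Omega\Pi)=-Y\Omega\Pi.\tag{6}$$

Second, let $N$ be the shift matrix, with $Ne_i=e_{i+1}$ and $Ne_H=0$. Set $p=\Omega e_1/\sqrt{\Omega_{11}}$ and $q=N\Omega e_H/\sqrt{\Omega_{HH}}$. The Gohberg–Semencul formula reads

$$\Omega=\sum_{m=0}^{H-1}N^m(pp^\top-qq^\top)(N^m)^\top.\tag{7}$$

The sum (7) and a series approximating the solution of (6) can both be evaluated by repeatedly doubling the number of terms.

> **Algorithm 1: Score evaluation by doubling**
>
> **Weights:** $p$, $q$, a step size $h$, and $U_j=(I-h\Lambda)^{2^j}$ for $0\le j<J$.
>
> 1. Set $F\leftarrow pp^\top-qq^\top$.
> 2. For $j=0,\dots,\lceil\log_2H\rceil-1$, set $F\leftarrow F+N^{2^j}F(N^{2^j})^\top$.
> 3. Set $G\leftarrow-hYF\Pi$ and $W\leftarrow I-h\rho_t\Pi F\Pi$.
> 4. For $j=0,\dots,J-1$, set $(G,W)\leftarrow(G+U_jGW,\ W^2)$.
> 5. Return $G_S$.

**Lemma 1 (Error of Algorithm 1).** *Let $\Sigma\in\Theta_K$, $0<h\le(4Ke^T)^{-1}$ and $2^J\ge(K/h)^2$. For every mask, every input and every $t\in(0,T]$, the output is within $2hKe^T\|(V,X_O)\|_F$ of $s_\Sigma$ in Frobenius norm.*

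Each update is computed exactly by one attention block, which leads to the following result.

**Theorem 1.** *Let $T\ge1$, $\epsilon\in(0,1)$ and $\Upsilon=T+\log(HdK/\epsilon)$. There is a configuration*

$$M=6,\qquad L=O(\Upsilon),\qquad \nu=O\big((H+d^2)\Upsilon\big),\qquad b=O(\Upsilon)$$

*such that, for each $\Sigma\in\Theta_K$, some $f\in\mathcal T(L,M,\nu,b,\infty)$ satisfies*

$$\|f(V,X_O,S,t)-s_\Sigma(V,X_O,S,t)\|_F\le\epsilon\|(V,X_O)\|_F\tag{8}$$

*for all masks, all inputs and all $t\in(0,T]$. The network $f$ is obtained by rounding a network $f_\Sigma$ that executes Algorithm 1 and also satisfies (8).*

The proofs are in Appendix A. For comparison, the construction of Ye and Chen has $4H$ heads and depth $\tilde O(\kappa^2(\Sigma_{\rm cond})\kappa(\Sigma_{\rm obs}))$, maximized over masks. Our tokens are wider than theirs, but few weights are nonzero.

## 5 Optimal Distribution Estimation and Uncertainty Quantification

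From now on, set

$$\Xi=nHdK,\qquad t_0=\Xi^{-3},\qquad T=6\log\Xi,\qquad \epsilon=t_0^2.\tag{9}$$

**Theorem 2.** *Suppose Assumption 1 holds and the training and test masks come from the same MAR mechanism $\pi$. Minimize the empirical loss (3) over $\mathcal T(L,6,\nu,b,1/t_0)$, configured as in Theorem 1. Then*

$$\mathrm{Err}_\pi(\hat P)\lesssim\sqrt{\frac{H+d^2}{n}}\,\log(nHdK).$$

The proof is in Appendix B. Relative to (1), the product $Hd^2$ becomes a sum and the powers of condition numbers disappear. The quantity $K$ hides no larger dependence, because block inversion gives

$$\|\Sigma^{-1}\|\le\|\Sigma_{\rm obs}^{-1}\|+\big(1+\|\Sigma\|\|\Sigma_{\rm obs}^{-1}\|\big)\|\Sigma_{\rm cond}^{-1}\|.$$

**Remark 1.** The score risk bound used to derive (1), Corollary 2 of Ye and Chen, contains a factor $1/t_0$. With their choice of $t_0$, of order $n^{-1/2}$, it appears to give the rate $n^{-1/4}$. We compare against (1) as stated, and our proofs use none of their results.

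**Transfer across missing patterns.** An unrestricted network need not work on masks absent from training. We therefore consider the *weight-tied* class $\{f_{\Sigma'}:\Sigma'\in\Theta_{2K}\}$, built by Theorem 1 with $2K$ in place of $K$ and without rounding or clipping. Its weights are functions of $H+d(d+1)/2$ real parameters. The loss is continuous on the compact set $\Theta_{2K}$, so a measurable minimizer exists.

**Theorem 3.** *Suppose Assumption 1 holds. Minimize the empirical loss (3) over the weight-tied class, with all training masks equal to $[H]$. The resulting imputer satisfies, for every MAR test mechanism $\pi$,*

$$\mathrm{Err}_\pi(\hat P)\lesssim\mathbb E\,r_n(|S|).$$

*The implied constant does not depend on $K$.*

The proof is in Appendix C. When few frames are missing, the bound is informative even for $n\ll d^2$, where the joint law of a sequence cannot be learned in total variation. The next theorem shows that the bound is sharp.

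**Theorem 4.** *There is an absolute constant $C_0$ such that, for all $n$, $H$, $d$, all $K\ge C_0H^2$ and every MCAR mechanism $\pi$,*

$$\inf_{\hat P}\ \sup_{\Sigma\in\Theta_K}\mathrm{Err}_\pi(\hat P)\gtrsim\mathbb E\,r_n(|S|).$$

*The infimum is over all imputers based on $n$ complete sequences.*

The proof is in Appendix D. Over these classes, the minimax error for *each* mask of size $k$ is thus of order $r_n(k)$, whether the missing frames are clustered or dispersed. The term $kd^2/H$ is the cost of learning $\Lambda$ from $nH$ frames and generating $k$ new ones. The term $H$ is the cost of learning $\Gamma$, and is present even when $k=1$. Theorem 2 is also optimal up to its logarithm when a constant fraction of the frames is missing, or when $d^2\lesssim H$.

**Confidence regions.** Given $(S,X_O)$, compute a center from one batch of generated samples. Draw $m$ further samples, where $j=\lceil(1-\alpha)(m+1)\rceil\le m$. Let $\mathrm{CR}$ be the closed ball around the center whose radius is the $j$-th smallest of their distances to it.

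**Corollary 1.** *In the setting of Theorem 3, every MAR mechanism satisfies*

$$\mathbb E\Big|\mathbb P\big(X_S\in\mathrm{CR}\mid\text{training data},S,X_O\big)-(1-\alpha)\Big|\lesssim\mathbb E\,r_n(|S|)+\frac1{m+1}.$$

This bound is two-sided and has no distribution shift coefficient. It averages over the test observation, whereas Corollary 1 of Ye and Chen concerns a fixed observation.

## 6 Conclusion and Discussion

We have determined the minimax imputation error for stationary separable Gaussian processes, and shown that a diffusion transformer attains it for every missing pattern. The guarantees concern exact empirical minimizers and the continuous-time sampler, as in the work we improve.

Two limits of scope remain. Our network classes are sparse or weight-tied, and we make no claim about dense networks with unrestricted real weights. The lower bound for the temporal term needs $K\gtrsim H^2$, so better rates may be possible for uniformly well-conditioned processes with few missing frames.

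## A Proofs of Lemma 1 and Theorem 1

### A.1 Proof of Lemma 1

We first verify (7). The leading and trailing principal submatrices of $\Gamma$ of size $H-1$ are the same matrix $\Gamma_-$. Block inversion gives

$$\Omega=(0\oplus\Gamma_-^{-1})+pp^\top=(\Gamma_-^{-1}\oplus0)+\Omega e_He_H^\top\Omega/\Omega_{HH}.$$

Conjugating the second expression by $N$ shows that $\Omega-N\Omega N^\top=pp^\top-qq^\top$. Since $N^H=0$, telescoping gives (7). Hence $F=\Omega$ after line 2. We also have $\|p\|^2,\|q\|^2\le\|\Omega\|\le K$.

Let $C=-Y\Omega\Pi$, and let $W_0$ be the value of $W$ after line 3. By induction, line 4 produces

$$G=h\sum_{m<2^J}(I-h\Lambda)^m\,C\,W_0^m.$$

Work in eigenbases of $\Lambda$ and $\rho_t\Pi\Omega\Pi$, with eigenvalues $\lambda\in[1/K,K]$ and $\beta\in[0,Ke^T]$. The unique solution of (6) multiplies the corresponding entry of $C$ by $1/(\lambda+\beta)$. The algorithm multiplies it by

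$$\frac{1-\vartheta^{2^J}}{\lambda+\beta-h\lambda\beta},\qquad \vartheta=(1-h\lambda)(1-h\beta)\in[0,1-h/K].$$

The denominator is at least $\max(\lambda,\beta)\ge1/K$. The two multipliers therefore differ by at most

$$h+Ke^{-2^Jh/K}\le h+Ke^{-K/h}\le2h.$$

Finally, $\|C\|_F\le K\|Y\|_F\le Ke^T\|(V,X_O)\|_F$. ∎

### A.2 Proof of Theorem 1

Let $h$ be the largest power of two not exceeding $\epsilon/(4Ke^T)$, and let $J=\lceil2\log_2(K/h)\rceil=O(\Upsilon)$. By Lemma 1, Algorithm 1 satisfies (8) with $\epsilon/2$.

**Step 1: Construction.** Set all feedforward weights to zero. The two heads $(\mathsf V,\mathsf Q,\mathsf K)$ and $(-\mathsf V,-\mathsf Q,\mathsf K)$ together add $(\mathsf V\mathcal Y)(\mathsf Q\mathcal Y)^\top(\mathsf K\mathcal Y)$ to the state. A pair of heads can thus add $A_1A_2^\top A_3$ to any register, where each $A_i$ is a sum of registers multiplied on the left by weight matrices.

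Since $F$ and $W$ are symmetric, the following triples $(A_1,A_2,A_3)$ implement the algorithm.

| Line | Register | Triples |
|---|---|---|
| 1 | $F$ | $(I,\ [p,q]^\top I,\ [p,-q]^\top I)$ |
| 2 | $F$ | $(N^{2^j}F,\ N^{2^j}I,\ I)$ |
| 3 | $G$ | $(-hY,\ F,\ \Pi)$ |
| 3 | $W$ | $(I,I,I)$ and $(-h\,\rho_t\Pi,\ F,\ \Pi)$ |
| 4 | $G$ | $(U_jG,\ W,\ I)$ |
| 4 | $W$ | $(W-I,\ W,\ I)$ |

This defines $f_\Sigma$. It has $2+\lceil\log_2H\rceil+J$ blocks, each with at most six heads and $O(H+d^2)$ nonzero weights.

**Step 2: Rounding.** Round the entries of $p$, $q$ and $U_j$ toward zero onto $2^{-b}\mathbb Z$, and mark the resulting quantities with tildes. The other nonzero weights are $\pm1$ and $\pm h$. Put $\delta=\epsilon6^{-J}/2\le1/K$. For a suitable $b=O(\Upsilon)$, all weights are admissible and

$$\|\tilde F-\Omega\|\le4H^{3/2}K^{1/2}2^{-b}\le\delta,\qquad\|\tilde U_j-U_j\|\le d2^{-b}\le\delta.$$

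Then $0\preceq\tilde F\preceq2KI$. It follows that $0\preceq\tilde W_0\preceq I$ and $\|\tilde W_0^{2^j}-W_0^{2^j}\|\le2^j\delta$.

The map $G\mapsto G+U_jGW_0^{2^j}$ and its rounded version have norm at most $3$, and differ by at most $2^{j+1}\delta$. The initial $G$ has norm at most $hK\|Y\|_F$ and changes by at most $h\delta\|Y\|_F$. By telescoping, the output changes by at most

$$3^JhK\delta\,(1+2^{J+1})\|Y\|_F\le6^J\delta\|(V,X_O)\|_F=\frac\epsilon2\|(V,X_O)\|_F.$$

This proves (8). ∎

## B Proof of Theorem 2

### B.1 Preliminaries

We use Theorem 1.1 of Devroye et al. (2018). With $\varrho=\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F$, it states that

$$\tfrac1{100}\min(1,\varrho)\le\mathrm{TV}\big(\mathcal N(0,\Sigma_1),\mathcal N(0,\Sigma_2)\big)\le\tfrac32\min(1,\varrho).\tag{10}$$

Also, shifting the mean of $\mathcal N(0,\Sigma_1)$ by $w$ costs at most $\frac12\|\Sigma_1^{-1/2}w\|$ in total variation.

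The time-reversed forward process solves the equation in (4) with the exact score and the exact initial law (Anderson, 1982). Every drift below is continuous, locally Lipschitz in the state, and of at most linear growth. Girsanov's theorem therefore applies (Karatzas and Shreve, 1991, Corollary 3.5.16).

**Lemma 2 (Endpoint errors).** *Let $\Sigma'\in\Theta_{2K}$ and $P=P_{\Sigma'}(\cdot\mid X_O)$. Let $P_t$ be the forward law at time $t$ started from $P$. Then*

$$\mathrm{TV}(P,P_{t_0})+\mathrm{TV}(P_T,\mathcal N(0,I))\lesssim\delta_0:=t_0K^{3/2}\big(\sqrt{Hd}+\|X_O\|_F\big).$$

*Under Assumption 1, $\mathbb E\delta_0\lesssim1/n$.*

*Proof.* Write $P=\mathcal N(\mu,C)$. The spectrum of $C$ lies in $[1/(2K),2K]$, and $\|\mu\|_F\le2K\|X_O\|_F$. We have $P_t=\mathcal N(\alpha_t\mu,\alpha_t^2C+\sigma_t^2I)$.

At $t_0$, the relative change in covariance is $\sigma_{t_0}^2(C^{-1}-I)$, and both $\sigma_{t_0}^2$ and $1-\alpha_{t_0}$ are at most $t_0$. At $T$, the covariance differs from $I$ by $\alpha_T^2(C-I)$, and $\alpha_T=t_0$. Apply (10) and the bound for mean shifts. The last claim follows from (9) and $\mathbb E\|X\|_F^2\le KHd$. ∎

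### B.2 An Oracle Inequality

Define

$$\mathcal R(s)=\frac12\int_{t_0}^T\mathbb E\|s-s_\Sigma\|_F^2\,dt,$$

where both scores are evaluated at $(V_t,X_O,S,t)$.

**Lemma 3.** *In the setting of Theorem 2,*

$$\mathrm{Err}_\pi(\hat P)\le\sqrt{\frac{2\log|\mathcal T|}{n}+\min_{s\in\mathcal T}\mathcal R(s)}+O(1/n).$$

*Proof.* Condition on $c=(S,X_O)$. Let $\mathbb P_c$ be the law of the reversed forward path $\bar V_\tau=V_{T-\tau}$, $0\le\tau\le T-t_0$. Let $\mathbb Q_{s,c}$ be the path law with the same initial distribution, driven by $s$. By Girsanov's theorem,

$$\log\frac{d\mathbb P_c}{d\mathbb Q_{s,c}}=\int\Big\langle s_\Sigma-s,\ d\bar V_\tau-\tfrac12\bar V_\tau d\tau\Big\rangle-\frac12\int\big(\|s_\Sigma\|_F^2-\|s\|_F^2\big)d\tau.$$

Now condition also on $X_S$. The same path then satisfies $d\bar V_\tau-\frac12\bar V_\tau d\tau=g\,d\tau+dB_\tau$. Here $g=-(\bar V_\tau-\alpha_tX_S)/\sigma_t^2$ with $t=T-\tau$, and $B$ is a Brownian motion in the enlarged filtration.

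The stochastic integral against $d\bar V$ is the same in both filtrations, since it is a limit of Riemann sums. Its Brownian part is square integrable and has mean zero. Completing the square gives

$$\mathbb E\Big[\log\frac{d\mathbb P_c}{d\mathbb Q_{s,c}}\,\Big|\,X,S\Big]=\ell(X,S;s)-\ell(X,S;s_\Sigma)=:\zeta_s(X,S).$$

In particular, $\mathbb E\zeta_s=\mathbb E\,\mathrm{KL}(\mathbb P_c\|\mathbb Q_{s,c})=\mathcal R(s)$.

Let $\mathsf h(s)=1-\mathbb E_c\int\sqrt{d\mathbb P_c\,d\mathbb Q_{s,c}}$. By conditional Jensen,

$$\mathbb Ee^{-\zeta_s/2}\le1-\mathsf h(s)\le e^{-\mathsf h(s)}.$$

Independence of the training pairs then gives

$$\mathbb E\sum_{s\in\mathcal T}\exp\Big(n\mathsf h(s)-\frac12\sum_{i=1}^n\zeta_s(X_i,S_i)\Big)\le|\mathcal T|.$$

Keep only the term $s=\hat s$ and apply Jensen again. Since $\hat s$ minimizes $\sum_i\zeta_s(X_i,S_i)$, we obtain

$$\mathbb E\,\mathsf h(\hat s)\le\frac{\log|\mathcal T|}{n}+\frac12\min_{s\in\mathcal T}\mathcal R(s).$$

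For any two laws, $\mathrm{TV}^2\le2(1-\int\sqrt{dP\,dQ})$. Thus $\mathbb E\,\mathrm{TV}(\mathbb P_c,\mathbb Q_{\hat s,c})\le\sqrt{2\mathbb E\,\mathsf h(\hat s)}$, and the same bound holds for the terminal marginals. Lemma 2 accounts for early stopping and for starting (4) at $\mathcal N(0,I)$. ∎

### B.3 Completing the Proof

Let $\bar s$ be the network $f$ of Theorem 1, clipped at $R=1/t_0$. Projection onto a ball is $1$-Lipschitz, so

$$\|\bar s-s_\Sigma\|_F\le\epsilon\|(V_t,X_O)\|_F+\|s_\Sigma\|_F^2/R.$$

Given $(S,X_O)$, the score $s_\Sigma(V_t,X_O,S,t)$ is a centered Gaussian with covariance at most $KI$. Hence $\mathbb E\|s_\Sigma\|_F^4\le3(KHd)^2$. Also $\mathbb E\|(V_t,X_O)\|_F^2\le2KHd$. By (9),

$$\mathcal R(\bar s)\lesssim Tt_0^2(KHd)^2\lesssim1/n.$$

Finally, (5) gives $\log|\mathcal T|\lesssim(H+d^2)\log^2\Xi$. Lemma 3 proves the theorem. ∎

## C Proofs of Theorem 3 and Corollary 1

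Write $\hat s=f_{\hat\Sigma}$ and $r^2=(H+d^2/H)/n$. We may assume $r\le1$, since otherwise $r_n\equiv1$. We will use $H+d\le\frac32nr^2$.

The proof has four steps. We reduce the loss to a likelihood, bound four noise terms, estimate the two factors separately, and pass to conditional laws.

### C.1 Reduction to a Likelihood

**Lemma 4.** *Let $x_i=\mathrm{vec}(X_i)$. The matrix $\hat\Sigma$ minimizes*

$$\frac1n\sum_ix_i^\top\Sigma'^{-1}x_i+\log\det\Sigma'$$

*over $\Sigma'\in\Theta_{2K}$ up to an additive error $\xi\ge0$ with $\mathbb E\xi\lesssim1/n$.*

*Proof.* Fix $x=\mathrm{vec}(X)$ and $\Sigma'\in\Theta_{2K}$. Put $Q_\rho=(\Sigma'+\rho I)^{-1}$ and

$$\Psi(\rho)=x^\top Q_\rho x+\log\det(\Sigma'+\rho I)+\rho\,\mathrm{tr}\,Q_\rho.$$

With $S=[H]$, the score is $-\alpha_t^{-2}Q_{\rho_t}\mathrm{vec}(V)$. Take the expectation over $Z$ in (3) and substitute $d\rho=\alpha_t^{-2}dt$. Up to a constant independent of $\Sigma'$,

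$$2\ell(X,[H];s_{\Sigma'})=\int_{\rho_{t_0}}^{\rho_T}\big(x^\top Q_\rho^2x+\rho\,\mathrm{tr}\,Q_\rho^2-2\,\mathrm{tr}\,Q_\rho\big)d\rho=\Psi(\rho_{t_0})-\Psi(\rho_T).$$

The spectral bounds on $\Sigma'$ give

$$|\Psi(\rho)-\Psi(0)|\lesssim\rho K^2(\|x\|^2+Hd),\qquad|\Psi(\rho)-Hd(1+\log\rho)|\le\frac{\|x\|^2+2KHd}{\rho}.$$

By (8) and $\|s_{\Sigma'}\|_F\le2K\|V\|_F$, replacing $s_{\Sigma'}$ with $f_{\Sigma'}$ changes the loss by $O(\epsilon T(K+t_0^{-1/2})(\|x\|^2+Hd))$.

So, uniformly in $\Sigma'$, the loss $2\ell(X,[H];f_{\Sigma'})$ equals $\Psi(0)$ plus a constant, up to an error $O(t_0K^2(\|x\|^2+Hd))$. The expectation of this error is $O(t_0K^3Hd)=O(1/n)$. ∎

### C.2 Noise Terms

The matrices $Z_i=\Lambda^{-1/2}X_i\Gamma^{-1/2}$ are independent and standard Gaussian. Define

$$\mathcal E=\frac1n\sum_i\mathrm{vec}(Z_i)\mathrm{vec}(Z_i)^\top-I,\qquad \mathcal E_1=\frac1{nd}\sum_iZ_i^\top Z_i-I,\qquad \mathcal E_2=\frac1{nH}\sum_iZ_iZ_i^\top-I.$$

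Let $\mathcal U$ consist of the nonzero matrices $\Gamma^{1/2}\Gamma'^{-1}\Gamma^{1/2}-I$, with $\Gamma'$ positive definite Toeplitz, each scaled to unit Frobenius norm. With $A'$ and $B'$ symmetric, set

$$\eta_0=\sup_{\|A'\|_*=\|B'\|_*=1}|\langle\mathcal E,A'\otimes B'\rangle|,\qquad\eta_1=\sup_{U\in\mathcal U}|\langle\mathcal E_1,U\rangle|,$$

$$\eta_2=\|\mathcal E_2\|_F,\qquad\eta_3=\sup_{\|A'\|_F=\|B'\|_F=1}|\langle\mathcal E,A'\otimes B'\rangle|.$$

**Lemma 5.** *We have*

$$\mathbb E\eta_0^2\lesssim\frac{H+d}n,\qquad\mathbb E\eta_1^2\lesssim\frac H{nd},\qquad\mathbb E\eta_2^2\lesssim\frac{d^2}{nH},\qquad\mathbb E\eta_3^2\lesssim\frac{(H+d)^2}n.$$

*Proof.* Let $\hat C$ be the sample covariance of $m$ independent standard Gaussian vectors. For symmetric $U$, Lemma 1 of Laurent and Massart (2000) implies

$$\mathbb P\big(|\langle\hat C-I,U\rangle|>C\|U\|_F(\sqrt{w/m}+w/m)\big)\le2e^{-w}.$$

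Consequently, for $w\ge1$ and any $e^w$ or fewer matrices with $\|U\|_F\le1$,

$$\Big(\mathbb E\max_U\langle\hat C-I,U\rangle^2\Big)^{1/2}\lesssim\sqrt{w/m}+w/m.\tag{11}$$

*The term $\eta_0$.* By spectral decomposition, the supremum is attained at $A'=aa^\top$ and $B'=a'a'^\top$ with unit vectors $a,a'$. Moving either vector by $1/8$ changes its outer product by at most $1/4$ in nuclear norm. Thus $\eta_0$ is at most twice the maximum over a product of $1/8$-nets, which has size at most $17^{H+d}$. Apply (11).

*The term $\eta_1$.* We bound the entropy of $\mathcal U$ by the random separation argument of Dudley (1978). Take $m\ge2$ elements of $\mathcal U$ at mutual distance at least $\varepsilon\le1$. A standard Gaussian linear functional gives any two of them opposite signs with probability at least $\varepsilon/4$. By a union bound, some $l=2H+\lceil8\varepsilon^{-1}\log m\rceil$ functionals give all $m$ elements distinct sign vectors with no zero entries.

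By (7), these are sign vectors of $l$ polynomials of degree at most two in $(p,q)\in\mathbb R^{2H}$. Warren (1968) bounds the number of such vectors, for $l\ge k$ polynomials of degree at most $g$ in $k$ variables, by $(4egl/k)^k$. Therefore $m\le(4el/H)^{2H}$, which implies $\log m\lesssim H\log(2/\varepsilon)$.

Choose $2^{-j}$-nets of $\mathcal U$ for $j\ge0$, and write each element as a telescoping sum of its nearest net points. The increments at level $j$ have norm $O(2^{-j})$, and there are $e^{O(H(j+1))}$ of them. Applying (11) with $nd\ge H$ samples gives

$$(\mathbb E\eta_1^2)^{1/2}\lesssim\sum_{j\ge0}2^{-j}\Big(\sqrt{\frac{H(j+1)}{nd}}+\frac{H(j+1)}{nd}\Big)\lesssim\sqrt{\frac H{nd}}.$$

*The term $\eta_2$.* Direct calculation gives $\mathbb E\eta_2^2=d(d+1)/(nH)$.

*The term $\eta_3$.* This is Pisier's argument. We have $n\eta_3\le\|\sum_i(Z_i\otimes Z_i-\mathbb EZ_i\otimes Z_i)\|$. Symmetrize with independent copies $Z_i'$, and rotate each pair to $(Z_i\pm Z_i')/\sqrt2$. This shows that

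$$n^2\mathbb E\eta_3^2\le4\mathbb E\|\mathsf M\|^2,\qquad\mathsf M=\sum_iZ_i\otimes Z_i'.$$

Let $k=H+d$ and $\mathfrak m=\mathbb E\,\mathrm{tr}(Z_1Z_1^\top)^k$. For $w\in[n]^{2k}$, put $a_w=\mathbb E\,\mathrm{tr}(Z_{w_1}Z_{w_2}^\top\cdots Z_{w_{2k-1}}Z_{w_{2k}}^\top)$. Gaussian monomials have nonnegative expectations, so $a_w\ge0$. Hölder's inequality gives $a_w\le\mathfrak m$. Since $\sum_iZ_i$ has the law of $\sqrt nZ_1$, we have $\sum_wa_w=n^k\mathfrak m$. Hence

$$\mathbb E\|\mathsf M\|^{2k}\le\mathbb E\,\mathrm{tr}(\mathsf M\mathsf M^\top)^k=\sum_wa_w^2\le n^k\mathfrak m^2.$$

The standard tail bound $\mathbb P(\|Z_1\|>\sqrt H+\sqrt d+z)\le e^{-z^2/2}$ gives $\mathfrak m^{1/k}\lesssim H+d$. Thus $\mathbb E\|\mathsf M\|^2\lesssim n(H+d)^2$. ∎

### C.3 Estimating the Two Factors

Write $\hat\Sigma=\hat\Gamma\otimes\hat\Lambda$ and define

$$A=\Gamma^{1/2}\hat\Gamma^{-1}\Gamma^{1/2},\qquad B=\Lambda^{1/2}\hat\Lambda^{-1}\Lambda^{1/2}.$$

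Here we scale the estimated factors so that $\mathrm{tr}A=H$. Put $\dot A=A-I$ and $\dot B=B-I$.

**Lemma 6.** *There is an event $\mathcal G$, determined by the training data, such that $\mathbb P(\mathcal G^c)\lesssim r$ and*

$$\sqrt d\;\mathbb E\big[\|\dot A\|_F\mathbf 1_{\mathcal G}\big]\lesssim r,\qquad\mathbb E\big[\|\dot B\|_F\mathbf 1_{\mathcal G}\big]\lesssim\sqrt{\frac{H+d^2}{nH}}.$$

*Proof.* Let $\Phi(C)=\mathrm{tr}(C-I)-\log\det C$ for positive definite $C$. Set $u^2=d\,\Phi(A)$ and $v^2=H\,\Phi(B)$. The scaling $\mathrm{tr}A=H$ gives the exact identity $\Phi(A\otimes B)=u^2+v^2$. The objective of Lemma 4 at $\hat\Sigma$, minus its value at $\Sigma$, is therefore

$$u^2+v^2+d\langle\mathcal E_1,\dot A\rangle+H\langle\mathcal E_2,\dot B\rangle+\langle\mathcal E,\dot A\otimes\dot B\rangle.\tag{12}$$

The scalar inequality $\lambda-1-\log\lambda\ge(\lambda-1)^2/(2\max(1,\lambda))$ implies

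$$\|C-I\|_F\le\sqrt{2\Phi(C)}+2\Phi(C).\tag{13}$$

Applying (13) to each eigenvalue of $B$ gives $\|\dot B\|_*\le\sqrt{2d\Phi(B)}+2\Phi(B)$. Since $\dot A$ has trace zero,

$$\|\dot A\|_*=2\sum_i(1-\lambda_i(A))_+\le\min\big\{2H,\ 2\sqrt{2H\Phi(A)}\big\}.$$

Together these yield

$$\|\dot A\|_*\|\dot B\|_*\le4uv+4v^2\le6(u^2+v^2).$$

*Comparison with $\Sigma$.* By Lemma 4, (12) is at most $\xi$. Hence

$$u^2+v^2\le\eta_1(\sqrt{2d}\,u+2u^2)+\eta_2(\sqrt{2H}\,v+2v^2)+6\eta_0(u^2+v^2)+\xi.$$

If $\eta_0,\eta_1,\eta_2\le1/16$, rearranging gives

$$u^2+v^2\le\omega^2:=8d\eta_1^2+8H\eta_2^2+4\xi.$$

By Lemmas 4 and 5, $\mathbb E\omega^2\lesssim(H+d^2)/n$. Define

$$\mathcal G=\big\{\eta_0,\eta_1,\eta_2\le1/16,\ \ \omega^2\le\min(H,d)/50\big\}.$$

We have $(H+d^2)/\min(H,d)\le\frac32nr^2$. Markov's inequality and Lemma 5 thus give $\mathbb P(\mathcal G^c)\lesssim r^2\le r$.

On $\mathcal G$, both $\Phi(A)$ and $\Phi(B)$ are at most $1/50$. Then (13) gives

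$$\|\dot A\|_F\le2u/\sqrt d,\qquad\|\dot B\|_F\le\min\{1/2,\ 2\omega/\sqrt H\}.$$

This proves the claim for $\dot B$.

*Comparison with $\Gamma\otimes\hat\Lambda$.* On $\mathcal G$ we have $\frac23\Lambda\preceq\hat\Lambda\preceq2\Lambda$, so $\Gamma\otimes\hat\Lambda\in\Theta_{2K}$. This candidate corresponds to $(I,B)$ in (12). Applying Lemma 4 to it cancels the terms involving $B$ alone, and leaves

$$u^2\le d\eta_1\|\dot A\|_F+\eta_3\|\dot A\|_F\|\dot B\|_F+\xi.$$

Thus, on $\mathcal G$,

$$u\le2\sqrt d\,\eta_1+\frac{4\eta_3\omega}{\sqrt{Hd}}+\sqrt\xi.$$

The first and last terms have expectation $O(r)$. For the middle term, Cauchy–Schwarz gives

$$\frac{\mathbb E[\eta_3\omega]}{\sqrt{Hd}}\lesssim\sqrt{\frac{(H+d)^2}{nH}\cdot\frac{H+d^2}{nd}}\lesssim r^2\le r.$$

This proves the claim for $\dot A$. ∎

### C.4 Proof of Theorem 3

For any two positive densities $\mathsf p,\mathsf q$ of $X$,

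$$\mathsf p(x_O)\int|\mathsf p(x_S\mid x_O)-\mathsf q(x_S\mid x_O)|\,dx_S\le\int|\mathsf p-\mathsf q|\,dx_S+|\mathsf p(x_O)-\mathsf q(x_O)|\le2\int|\mathsf p-\mathsf q|\,dx_S.$$

Multiply by $\pi(S\mid x)$, which does not depend on $x_S$. Integrating over $x_O$ and summing over $S$ gives

$$\mathbb E_{\mathsf p,\pi}\mathrm{TV}\big(\mathsf p(\cdot\mid X_O),\mathsf q(\cdot\mid X_O)\big)\le2\,\mathrm{TV}(\mathsf p,\mathsf q).\tag{14}$$

Condition on the training data. We move from the true conditional law to $\hat P$ in three steps.

1. Replace $\Gamma\otimes\Lambda$ by $\hat\Gamma\otimes\Lambda$. By (14) and (10), the average cost is at most $3\sqrt d\|\dot A\|_F$.

2. Replace $\hat\Gamma\otimes\Lambda$ by $\hat\Gamma\otimes\hat\Lambda$. By (2), the conditional mean is unchanged. By (10), the cost is at most $\min\{1,\frac32\sqrt{|S|}\|\dot B\|_F\}$ for every $X_O$.

3. Replace $P_{\hat\Sigma}(\cdot\mid X_O)$ by $\hat P$. Compare the reverse paths driven by $s_{\hat\Sigma}$ and $f_{\hat\Sigma}$, both started from the exact initial law for $\hat\Sigma$. By (8) and Girsanov's theorem, their KL divergence is $O(T\epsilon^2K^2(\|X_O\|_F^2+Hd))$. Pinsker's inequality and Lemma 2 bound the cost by $O(\delta_0)$, whose expectation is $O(1/n)$.

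Use these bounds on $\mathcal G$, and use $\mathrm{TV}\le1$ on $\mathcal G^c$. The test mask is independent of the training data, so Lemma 6 gives

$$\mathrm{Err}_\pi(\hat P)\lesssim r+\mathbb E\min\Big\{1,\sqrt{\frac{|S|(H+d^2)}{nH}}\Big\}\lesssim\mathbb E\,r_n(|S|).$$

The last inequality uses $1\le|S|\le H$. ∎

### C.5 Proof of Corollary 1

Condition on the training data and $(S,X_O)$. The law $\hat P$ has a density, so the distances to the center are almost surely distinct. By exchangeability, a further draw from $\hat P$ lies in $\mathrm{CR}$ with probability $j/(m+1)$. This is within $1/(m+1)$ of $1-\alpha$.

Replacing that draw by $X_S$ changes the probability by at most the conditional total variation distance. Take expectations and apply Theorem 3. ∎

## D Proof of Theorem 4

We construct two finite families of covariances, neither depending on the mask. For each fixed $S$ of size $k$, we bound from below the risk averaged over each family.

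We use three standard facts.

- By a volume argument, the unit ball of a $g$-dimensional Euclidean space contains $2^g$ points at mutual distance at least $1/2$.
- If $m\ge2$ laws are all within KL divergence $\frac13\log m$ of one reference law, every test among them has average error at least $1/10$. This follows from Fano's inequality.
- For symmetric $E$ with $\|E\|\le1/2$, we have $\mathrm{KL}(\mathcal N(0,I+E)\,\|\,\mathcal N(0,I))\le\frac12\|E\|_F^2$.

Below, $c\le1/4$ is a sufficiently small absolute constant.

### D.1 The Spatial Term

Take $\Gamma=I$ and $\Lambda_v=I+\delta M_v$, where $\delta=c\min\{1,d/\sqrt{nH}\}$. The $M_v$ form a packing of size $m=2^{d(d+1)/2}$ in the unit Frobenius ball of symmetric matrices. These covariances lie in $\Theta_2$.

The law of the training data together with $X_O$ is within KL divergence $(n+1)H\delta^2/2\le\frac13\log m$ of its law at $\Sigma=I$. The targets $\mathcal N(0,I_k\otimes\Lambda_v)$ do not depend on $X_O$. By (10), they are separated in total variation by at least $\frac1{100}\min\{1,\sqrt k\delta/3\}$.

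Any imputer defines a test by choosing the target nearest to its output. Its average risk is therefore

$$\gtrsim\min\big\{1,\sqrt{kd^2/(nH)}\big\}.\tag{15}$$

For $H\le5$, this is already $\gtrsim r_n(k)$.

### D.2 The Temporal Term

Let $H\ge6$. We perturb a covariance having one small eigenvalue. The perturbations are visible in a complete sequence but almost invisible once any frame is removed.

**Step 1: Construction.** Put $\beta=1/5400$, $\varsigma=\beta/H$ and $u=\mathbf 1/\sqrt H$. The matrix

$$\Gamma_0=I-(1-\varsigma^2)uu^\top$$

is Toeplitz. Let $\mathcal V$ be the space of $\theta\in\mathbb R^H$ with $\theta_i=\theta_{H+1-i}$ and $u^\top\theta=0$, whose middle coordinate vanishes if $H$ is odd. Its dimension is $\lfloor H/2\rfloor-1\ge H/4$.

For $\theta\in\mathcal V$, set $a_j=0$ for $j<\lceil H/2\rceil$, and $a_j=\varsigma\sqrt H\,\theta_{H-j}$ for $\lceil H/2\rceil\le j<H$. Let $\Delta_\theta$ be the symmetric Toeplitz matrix with zero diagonal and entry $a_j-a_{j-1}$ at lag $j$. It is linear in $\theta$.

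The $i$-th row sum is $a_{i-1}+a_{H-i}=\varsigma\sqrt H\theta_i$. Each nonzero lag occurs at most $H$ times in the matrix. Hence

$$\Delta_\theta u=\varsigma\theta,\qquad u^\top\Delta_\theta u=0,\qquad\|\Delta_\theta\|_F^2\le4H\sum_ja_j^2=2\beta^2\|\theta\|^2.\tag{16}$$

**Step 2: Complete sequences.** With $\Pi_\perp=I-uu^\top$, (16) gives

$$E_\theta:=\Gamma_0^{-1/2}\Delta_\theta\Gamma_0^{-1/2}=\Pi_\perp\Delta_\theta\Pi_\perp+\theta u^\top+u\theta^\top.$$

The three summands are orthogonal, so

$$\|\theta\|\le\|E_\theta\|_F\le2\|\theta\|.\tag{17}$$

**Step 3: Observed frames.** Suppose $O\ne\emptyset$. Let $u_S$ be $u$ with the coordinates outside $S$ set to zero, and put $w=(u-u_S)/\|u_S\|$. The Sherman–Morrison formula gives $(\Gamma_0)_{OO}^{-1}\preceq I+w_Ow_O^\top$.

Since $\|u_S\|\ge H^{-1/2}$, (16) implies

$$\|\Delta_\theta w\|\le3\beta\|\theta\|,\qquad|w^\top\Delta_\theta w|\le4\beta\|\theta\|.$$

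For symmetric $\Delta$, the map $C\mapsto\mathrm{tr}(C\Delta C\Delta)$ is monotone on positive semidefinite matrices. Therefore

$$\big\|(\Gamma_0)_{OO}^{-1/2}(\Delta_\theta)_{OO}(\Gamma_0)_{OO}^{-1/2}\big\|_F^2\le\|\Delta_\theta\|_F^2+2\|\Delta_\theta w\|^2+(w^\top\Delta_\theta w)^2\le36\beta^2\|\theta\|^2.\tag{18}$$

**Step 4: Separation.** Let $\delta=c\,d^{-1/2}\min\{1,\sqrt{H/n}\}$. Choose $m\ge2^{H/4}$ points $\theta_v\in\mathcal V$ of norm at most $\delta$ and mutual distance at least $\delta/2$. Put

$$\Gamma_v=\Gamma_0+\Delta_{\theta_v},\qquad P_v=\mathcal N(0,\Gamma_v\otimes I_d).$$

By (17), $\frac12\Gamma_0\preceq\Gamma_v\preceq\frac32\Gamma_0$. These covariances therefore lie in $\Theta_K$ when $K\ge C_0H^2$, with $C_0=2/\beta^2$. The law of the training data under each is within KL divergence $2nd\delta^2\le\frac13\log m$ of its law under $\Gamma_0\otimes I_d$.

Fix $v\ne v'$ and let $\chi=\sqrt d\|\theta_v-\theta_{v'}\|\le1$. By (10), (17) and (18),

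$$\mathrm{TV}(P_v,P_{v'})\ge\frac\chi{150},\qquad\mathrm{TV}(P_{v,O},P_{v',O})\le18\beta\chi=\frac\chi{300},$$

where $P_{v,O}$ is the law of $X_O$, with density $p_{v,O}$. The second distance is zero if $O=\emptyset$.

For a conditional kernel $Q$, define $\mathsf e_v(Q)=\mathbb E_v\mathrm{TV}(P_v(\cdot\mid X_O),Q(\cdot\mid X_O))$. By the triangle inequality,

$$\mathsf e_v(Q)+\mathsf e_{v'}(Q)\ge\mathcal J:=\int\min(p_{v,O},p_{v',O})\,\mathrm{TV}\big(P_v(\cdot\mid x_O),P_{v'}(\cdot\mid x_O)\big)\,dx_O.$$

The minimum of the joint densities is at least the product of the minima of the marginal and conditional densities. Integrating this inequality gives

$$1-\mathrm{TV}(P_v,P_{v'})\ge1-\mathrm{TV}(P_{v,O},P_{v',O})-\mathcal J.$$

Thus $\mathcal J\ge\chi/300\ge\sqrt d\,\delta/600$.

An imputer defines the test $\arg\min_v\mathsf e_v(\hat P)$. Whenever this test errs, the true loss is at least $\sqrt d\,\delta/1200$. By Fano's inequality, the average risk is

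$$\gtrsim\min\big\{1,\sqrt{H/n}\big\}.\tag{19}$$

### D.3 Completing the Proof

Neither family depends on $S$, and an MCAR mask is independent of the data. We may therefore average (15) and (19) over $S\sim\pi$. The supremum over $\Theta_K$ is at least the mean of the two resulting bounds. Since

$$\min\big\{1,\sqrt{kd^2/(nH)}\big\}+\min\big\{1,\sqrt{H/n}\big\}\ge r_n(k),$$

the theorem follows. ∎
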